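# A Short Proof of the Instance Optimality of Group Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Shao, Wei, Ye and Xing that Group Orthogonal Matching Pursuit (GOMP) is instance optimal and robust under the group restricted isometry property (GRIP). Earlier proofs, including those for conventional sparsity, sort the coefficients of the signal and argue through a sequence of scales. We replace this by one telescoping inequality. The resulting theorem has weaker hypotheses and smaller constants. In particular, after a number of iterations proportional to the sparsity, the residual of GOMP is no larger than that of any group sparse vector. The argument also removes a logarithmic factor that T. Zhang conjectured to be necessary.

**Keywords:** compressed sensing; orthogonal matching pursuit; group sparsity; restricted isometry property; instance optimality; potential function

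**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

A central question in compressed sensing is whether a simple decoder can recover a signal about as accurately as its best sparse approximation does. We consider this question for a greedy decoder and group sparse signals, beginning with the notation and the known results.

An unknown vector $x\in\mathbb R^n$ is observed through

$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{m\times n},\quad \|e\|_2\le\epsilon. \tag{1}$$

We work in the setting of Ahsen and Vidyasagar [1]. Fix a positive integer $k$ and a partition $\mathcal G=\{G_1,\dots,G_g\}$ of $\{1,\dots,n\}$ with

$$\alpha:=\max_i|G_i|\le k.$$

The vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and vanishes elsewhere. We write $z[i]:=z_{G_i}$ and $\operatorname{Gsupp}(z):=\{i:z[i]\ne0\}$.

**Definition 1.** *A set is group $s$-sparse if it is a union of groups and has at most $s$ elements. A vector is group $s$-sparse if it is supported in such a set.*

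Thus a vector with at most $j$ nonzero groups is group $j\alpha$-sparse.

**Definition 2.** *A norm $\|\cdot\|_A$ is decomposable if $\|u+v\|_A=\|u\|_A+\|v\|_A$ whenever $\operatorname{Gsupp}(u)\cap\operatorname{Gsupp}(v)=\emptyset$. The group $k$-sparse index of $x$ is*

$$\sigma_{k,\mathcal G}(x)_A:=\min\{\|x-x_\Lambda\|_A:\ \Lambda\text{ is group $k$-sparse}\}.$$

Let $c,d>0$ be the best constants such that

$$c\|z\|_2\le\|z\|_A\le d\|z\|_2\quad\text{for all group $k$-sparse }z. \tag{2}$$

The next definition is the group version of the restricted isometry property (RIP) of Candès and Tao [2].

**Definition 3.** *The GRIP constant $\delta_s$ of $\Phi$ is the least nonnegative number such that*

$$(1-\delta_s)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_s)\|z\|_2^2\quad\text{for all group $s$-sparse }z.$$

The decoder is the following. Ties in either step may be broken arbitrarily.

> **Algorithm 1** Group Orthogonal Matching Pursuit
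>
> **Input:** $\Phi$, $y$, $\mathcal G$, an initial set $I_0\subseteq\{1,\dots,g\}$, and a number of iterations $T$.
>
> **For** $t=0,1,\dots,T$:
>
> 1. Let $x^t$ minimize $\|y-\Phi z\|_2$ subject to $\operatorname{Gsupp}(z)\subseteq I_t$, and put $r^t=y-\Phi x^t$.
> 2. If $t<T$, let $i_{t+1}$ maximize $\|(\Phi^*r^t)[i]\|_2$, and put $I_{t+1}=I_t\cup\{i_{t+1}\}$.
>
> **Output:** $x^T$.

We write $\mathrm{GOMP}_T(y)$ for the output when $I_0=\emptyset$. If all groups are singletons, this is Orthogonal Matching Pursuit (OMP); see [3].

T. Zhang [4] proved that, under the RIP, OMP stably recovers $k$-sparse signals in $O(k)$ iterations. Foucart and Rauhut [5] present his argument with different constants, and Xu [6] deduced instance optimality from his theorem. Cohen, Dahmen and DeVore [7] later found a structurally simpler proof, which is the simplest earlier one known to us. Building on these works, Shao, Wei, Ye and Xing obtained the following result.

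**Theorem 1** ([8], Theorem 2). *Let $\|\cdot\|_A$ be decomposable, $0<\delta\le1$ and $\beta=\lceil16+15\delta\rceil$. Assume $\delta_{k\alpha}+(1+\delta)\delta_{\beta k\alpha}\le\delta$. Then, for all $x$ and $e$ as in (1), the vector $x^*=\mathrm{GOMP}_{(\beta-1)k}(y)$ satisfies*

$$\|x^*-x\|_2\le D_1\sigma_{k,\mathcal G}(x)_A+D_2\epsilon,\qquad \|x^*-x\|_A\le D_3\sigma_{k,\mathcal G}(x)_A+D_4\epsilon,$$

*where, with $K=1+\sqrt{11+20\delta}$,*

$$\begin{aligned}
D_1&=\frac{(1+\delta)K+1}{c},& D_2&=\sqrt{1+\delta}\,K,\\
D_3&=\frac dc\sqrt{2\beta\alpha-1}\,(1+\delta)K+1,& D_4&=d\sqrt{(2\beta\alpha-1)(1+\delta)}\,K.
\end{aligned}$$

Our aim is a simpler proof of this theorem. It uses no earlier result and gives a stronger statement.

**Theorem 2.** *Let $\|\cdot\|_A$ be decomposable, let $\delta>0$, and let $\beta\ge5+4\delta$ be an integer. Assume*

$$\delta_\alpha+(1+\delta)\delta_{\beta k\alpha}\le\delta. \tag{3}$$

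*For $x$ and $e$ as in (1), put $x^*=\mathrm{GOMP}_{(\beta-1)k}(y)$ and $\sigma=\sigma_{k,\mathcal G}(x)_A$. Then*

$$\|x^*-x\|_2\le\frac\sigma c+2\sqrt{1+\delta}\left(\frac\sigma c+\epsilon\right) \tag{4}$$

*and*

$$\|x^*-x\|_A\le\sigma+2d\sqrt{(2\beta\alpha-1)(1+\delta)}\left(\frac\sigma c+\epsilon\right). \tag{5}$$

Theorem 1 follows by taking $\beta=\lceil16+15\delta\rceil$. Its hypothesis implies (3) because $\delta_\alpha\le\delta_{k\alpha}$. Its conclusions follow from (4) and (5) because

$$2\sqrt{1+\delta}\le\sqrt{1+\delta}\,K\le(1+\delta)K.$$

For singleton groups, the choice $\delta=1$, $\beta=9$ gives the following.

**Corollary 1** (Conventional sparsity). *If $\delta_{9k}\le1/3$, then every $k$-sparse $x$ satisfies*

$$\|\mathrm{OMP}_{8k}(\Phi x+e)-x\|_2\le2\sqrt2\,\|e\|_2.$$

The corresponding statement in [4] uses $\delta_{31k}\le1/3$ and $30k$ iterations.

Section 2 states our residual estimate, Theorem 3, and derives Theorem 2 from it. Section 3 compares the argument with earlier ones, and Section 4 concludes. Appendix A proves two estimates for a single iteration, and Appendix B telescopes them to prove Theorem 3.

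## 2. Proof of Theorem 2

The main step is to compare the residual of GOMP with that of an arbitrary vector $\bar x$.

**Theorem 3.** *Run Algorithm 1 for $T$ iterations on any $y\in\mathbb R^m$. Let $\bar x\in\mathbb R^n$ and $\bar F=\operatorname{Gsupp}(\bar x)$. Suppose that $L,U>0$ satisfy*

$$\|\Phi z\|_2^2\le U\|z\|_2^2\quad\text{whenever }|\operatorname{Gsupp}(z)|\le1, \tag{6}$$

$$\|\Phi z\|_2^2\ge L\|z\|_2^2\quad\text{whenever }\operatorname{Gsupp}(z)\subseteq\bar F\cup I_T. \tag{7}$$

*If $T\ge4|\bar F\setminus I_0|\,U/L$, then*

$$\|r^T\|_2\le\|y-\Phi\bar x\|_2.$$

The proof, given in the appendices, follows one ratio along the iterations. As long as the conclusion fails, this ratio gains at least $1/(4U)$ per iteration, apart from a charge of at most $1/L$ when a new group of $\bar F$ is selected. Each group is charged at most once.

**Corollary 2.** *Let $\delta$, $\beta$ and $\Phi$ be as in Theorem 2, and let $x^*=\mathrm{GOMP}_{(\beta-1)k}(y)$. Then*

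$$\|y-\Phi x^*\|_2\le\|y-\Phi\bar x\|_2\quad\text{whenever }|\operatorname{Gsupp}(\bar x)|\le k.$$

**Proof.** Put $U=1+\delta_\alpha$, $L=1-\delta_{\beta k\alpha}$ and $T=(\beta-1)k$. Condition (3) says that $U\le(1+\delta)L$. Hence $L>0$ and

$$1/L\le U/L\le1+\delta. \tag{8}$$

Since $|\bar F\cup I_T|\le\beta k$, the GRIP gives (6) and (7). Also $T\ge4(1+\delta)k\ge4|\bar F|U/L$, so Theorem 3 applies. □

**Proof of Theorem 2.** Keep $U$ and $L$ as above. Choose a group $k$-sparse set $\Lambda$ attaining $\sigma$, and put

$$\bar x=x_\Lambda,\qquad v=x-\bar x,\qquad h=x^*-\bar x.$$

Then $|\operatorname{Gsupp}(\bar x)|\le k$ and $|\operatorname{Gsupp}(h)|\le\beta k$. By (2) and decomposability,

$$\sum_i\|v[i]\|_2\le\frac1c\sum_i\|v[i]\|_A=\frac\sigma c.$$

The triangle inequality and (6) therefore give $\|v\|_2\le\sigma/c$ and $\|\Phi v\|_2\le\sqrt U\,\sigma/c$. By the GRIP and Corollary 2,

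$$\sqrt L\,\|h\|_2\le\|\Phi h\|_2\le\|y-\Phi x^*\|_2+\|y-\Phi\bar x\|_2\le2\|\Phi v+e\|_2\le2\left(\sqrt U\,\frac\sigma c+\epsilon\right).$$

In view of (8),

$$\|h\|_2\le2\sqrt{1+\delta}\left(\frac\sigma c+\epsilon\right). \tag{9}$$

Since $x^*-x=h-v$, this proves (4).

For (5), let $q=\lfloor k/\alpha\rfloor\ge1$. Then $k\le q\alpha+\alpha-1\le q(2\alpha-1)$. We can thus divide the at most $\beta k$ nonzero groups of $h$ into $N\le\beta(2\alpha-1)\le2\beta\alpha-1$ batches of at most $q$ groups each. The corresponding pieces $h_1,\dots,h_N$ of $h$ are group $k$-sparse and have disjoint supports. By (2) and the Cauchy–Schwarz inequality,

$$\|h\|_A\le d\sum_{j=1}^N\|h_j\|_2\le d\sqrt{2\beta\alpha-1}\,\|h\|_2.$$

Together with (9) and $\|x^*-x\|_A\le\sigma+\|h\|_A$, this proves (5). □

## 3. Comparison with Earlier Work

### 3.1. The Method

The proofs in [4,5,8] sort the undetected coefficients and cut them into dyadic blocks. They show that the residual decays from one block to the next, infer that part of the support has been found, and restart by induction on the sparsity. The proof in [7] avoids the restart. It still passes through the scales of the best approximation errors, bounds the number of undetected indices using the smallest coefficients, and treats two cases separately. The present proof uses one comparison vector throughout and needs no sorting, scales or restart.

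Several ingredients are borrowed. For singleton groups, the two computations in Lemma A1 occur in the proof of Lemma A.3 of [4], which follows Shalev-Shwartz, Srebro and Zhang [9]. Bounding the increments of a reciprocal error is the classical route to greedy convergence rates in terms of a fixed $\ell_1$ norm; see [10,11]. The passage from Corollary 2 to Theorem 2 is a shortened form of the arguments in [6,8].

What is new, to our knowledge, is the ratio $S_t^2/Q_t$ defined by (A1) and its increment bound (A4). Both its numerator and its denominator keep track of the groups not yet selected. Selecting such a group lowers the numerator, but it also lowers the denominator, and the net loss is bounded regardless of the size of that group's coefficients. This is why no sorting is needed.

### 3.2. The Estimates

For columns of unit norm, the proof in the arXiv version of [7] bounds the residual by 8 times the best $k$-term error after $104k$ iterations, assuming $\delta_{105k}\le1/6$. Those constants were not optimized. Corollary 2 with $\delta=1/4$ gives the factor 1 after $5k$ iterations, assuming $\delta_{6k}\le1/5$. For very small isometry constants, fewer than $4k$ iterations are known to suffice for exact recovery [12], and we do not improve on that result.

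Theorem 2.1 of [4] and Theorem 3 of [8] require the iteration count of our Theorem 3 multiplied by the logarithm of a restricted condition number. Their residual bounds also contain an additive error term. Zhang conjectured in Section III of [4] that the logarithm is necessary. Theorem 3 removes both the logarithm and the additive term. A support size linear in the restricted condition number was obtained earlier by Axiotis and Sviridenko [13], using a different algorithm.

## 4. Conclusions

The instance optimality and robustness of GOMP follow from two elementary estimates and one telescoping sum. This proves the main theorem of [8] in full, with smaller error constants. It also lowers the sufficient number of iterations from $\lceil15+15\delta\rceil k$ to $\lceil4+4\delta\rceil k$. We have not determined the best constant in place of 4 in Theorem 3.

## Appendix A

In both appendices we use the notation of Theorem 3 and assume (6) and (7). For $0\le t\le T$, let $F_t=\bar F\setminus I_t$ be the set of groups of $\bar x$ not yet selected, and define

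$$S_t=\sum_{i\in F_t}\|\bar x[i]\|_2,\qquad Q_t=\|r^t\|_2^2-\|y-\Phi\bar x\|_2^2+L\sum_{i\in F_t}\|\bar x[i]\|_2^2. \tag{A1}$$

**Lemma A1.** *For $0\le t<T$, put $\rho_t=\max_i\|(\Phi^*r^t)[i]\|_2$ and $a_t=S_t-S_{t+1}$. Then*

$$Q_t\le2\rho_tS_t, \tag{A2}$$

$$Q_{t+1}\le Q_t-\rho_t^2/U-La_t^2. \tag{A3}$$

**Proof.** Let $u=\bar x-x^t$. For $i\notin I_t$ we have $u[i]=\bar x[i]$, and for $i\in I_t$ the least squares step gives $(\Phi^*r^t)[i]=0$. Using (7) and the identity $y-\Phi\bar x=r^t-\Phi u$, we obtain

$$\begin{aligned}
Q_t&\le\|r^t\|_2^2-\|r^t-\Phi u\|_2^2+\|\Phi u\|_2^2=2\langle\Phi^*r^t,u\rangle\\
&=2\sum_{i\in F_t}\langle(\Phi^*r^t)[i],\bar x[i]\rangle\le2\rho_tS_t.
\end{aligned}$$

Next let $z=U^{-1}(\Phi^*r^t)[i_{t+1}]$. The vector $x^t+z$ is admissible in the minimization defining $x^{t+1}$, so (6) gives

$$\|r^{t+1}\|_2^2\le\|r^t-\Phi z\|_2^2\le\|r^t\|_2^2-2\langle\Phi^*r^t,z\rangle+U\|z\|_2^2=\|r^t\|_2^2-\rho_t^2/U.$$

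The sets $F_t$ and $F_{t+1}$ differ by at most one index, so the sum of squares in (A1) decreases by exactly $a_t^2$. This proves (A3). □

## Appendix B

**Proof of Theorem 3.** Suppose that $\|r^T\|_2>\|y-\Phi\bar x\|_2$. The residual norms are nonincreasing, so $Q_t>0$ for all $t\le T$. Also $F_T\ne\emptyset$, since otherwise $\bar x$ would be admissible in the minimization defining $x^T$.

Fix $t<T$ and put $w=S_t/Q_t$. Expanding $(S_{t+1}-wQ_{t+1})^2\ge0$ and then applying (A3), we get

$$\begin{aligned}
\frac{S_{t+1}^2}{Q_{t+1}}&\ge2wS_{t+1}-w^2Q_{t+1}\\
&\ge2w(S_t-a_t)-w^2\left(Q_t-\frac{\rho_t^2}U-La_t^2\right)\\
&=\frac{S_t^2}{Q_t}+\frac{(w\rho_t)^2}U+\frac{(Lwa_t-1)^2-1}L.
\end{aligned}$$

By (A2), $w\rho_t\ge1/2$. The last fraction is always at least $-1/L$, and it vanishes when $F_{t+1}=F_t$, because then $a_t=0$. Hence

$$\frac{S_{t+1}^2}{Q_{t+1}}-\frac{S_t^2}{Q_t}\ge\frac1{4U}-\frac{|F_t|-|F_{t+1}|}L. \tag{A4}$$

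At the final iteration, the Cauchy–Schwarz inequality and our assumption on $r^T$ give

$$LS_T^2\le|F_T|\cdot L\sum_{i\in F_T}\|\bar x[i]\|_2^2<|F_T|\,Q_T.$$

Summing (A4) over $0\le t<T$ therefore yields

$$\frac T{4U}-\frac{|F_0|-|F_T|}L\le\frac{S_T^2}{Q_T}-\frac{S_0^2}{Q_0}<\frac{|F_T|}L.$$

Thus $T<4|F_0|U/L$, contrary to the hypothesis. □
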